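# COUNTING CLUSTERS WITH GEOMETRIC MODULARITY: A RATE–DISTORTION LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric modularity is a quality measure for clusterings of vector data that does not take the number of clusters as an input. It has a resolution parameter $\rho$ instead. We ask how many clusters it selects, and find that the answer is given by Shannon's rate–distortion function at distortion $\rho$. On every dataset, the entropy of an optimal clustering lies between two rate–distortion functions of the data, up to a logarithmic term. On large samples of a stationary ergodic source of unit variance in dimension $m$, almost all points lie in $e^{(R(\rho)+o(1))m}$ clusters, and these form an asymptotically optimal vector quantizer. We also settle the worst case. For $0<\rho\le1$, the largest possible number of clusters in $\mathbb R^m$ is $\Theta(1+m(1-\rho)/\rho)^{m/2}$. For fixed $\rho<1$ this is superexponential, but reaching it takes doubly exponentially many points. Among datasets of exponential size, pure Gaussian noise has the most clusters, to first order in the exponent.

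## 1 INTRODUCTION

Choosing the number of clusters is a basic difficulty in unsupervised learning. Objectives such as $k$-means leave the choice to the user. Objectives modeled on graph modularity (Newman, 2006) make it themselves, by rewarding some pairs of points for being together and penalizing others. To interpret the output of such an objective, one needs to know which property of the data the resulting number measures.

We study this question for *geometric modularity*, which Anonymous (n.d.) introduced to tune DB-SCAN and to guide a local search. That work proves that the objective recovers regular, well-separated clusters. It selects the resolution $\rho\in[0.5,1]$ by looking for a range over which the number of clusters is stable, and obtains values between $0.70$ and $0.85$. It does not address what determines the number of clusters when none are planted, or how large that number can be.

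**Our Results**: We use the squared Euclidean distance throughout. After a stereographic projection, the data have total variance $1$, and a cluster has a positive score exactly when its variance is below $\rho$. Thus $\rho$ is a distortion budget. Our main finding is that maximizing the objective compresses the data optimally within this budget.

Theorem 3.1 bounds the entropy of an optimal clustering on both sides by rate–distortion functions, with no assumption on the data. Theorem 3.4 gives the exact exponent for every stationary ergodic source of finite variance. For example, a sufficiently large Gaussian sample in $\mathbb R^m$ is divided, apart from a vanishing fraction of its points, into $\rho^{-m/2+o(m)}$ clusters.

**Worst-Case Instances**: Theorem 4.1 shows that no set of $n$ points has more than $O(m^2\rho^{-m/2}\log n)$ clusters. One might expect the dependence on $n$ to be an artifact, since a set of pairwise repelling points has only $O(1/\rho)^{m/2}$ elements. It is not. Theorem 4.2 shows that the number of clusters is bounded independently of $n$, but that for fixed $\rho<1$ the best bound is $\Theta(m)^{m/2}$. It follows that exact maximization takes polynomial time when $m$ and $\rho$ are fixed.

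**Additional related work**: The closest earlier result is due to Veldt et al. (2017), building on the vector partitioning view of Newman (2006). They prove that correlation clustering with a positive semidefinite matrix of rank $d$ has an optimum with at most $d+1$ clusters. This gives an optimum with $O(m)$ clusters in our setting when $\rho\ge1$. When $\rho<1$, our matrix has exactly one negative eigenvalue. Their bound fails for such matrices in general, and they show that optimization is then NP-hard even at rank one. Liu & Barahona (2018) also study vector partitioning with indefinite forms.

For graphs, the scale chosen by modularity is studied by Fortunato & Barthélemy (2007), and for random geometric graphs by Davis & Sethuraman (2018). Rate–distortion theory has been used to design clustering methods and rules for choosing $k$ (Rose et al., 1990; Sugar & James, 2003; Still & Bialek, 2004). Here it describes an objective that was defined without reference to it. Overheads like the logarithmic term in Theorem 3.1 are familiar for codes built for compression (Posner & Rodemich, 1971; Li & El Gamal, 2018). Stereographic lifting is a classical tool in geometric partitioning (Miller et al., 1997).

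## 2 GEOMETRIC MODULARITY ON THE SPHERE

A dataset is a list $x_1,\dots,x_n\in\mathbb R^m$ of points, not all equal. Let $D_i=\sum_j\|x_i-x_j\|^2$ and $Z=\sum_iD_i$. The geometric modularity of a partition $\mathcal C$ of $[n]$ is

$$G^\rho(\mathcal C)=\sum_{C\in\mathcal C}\ \sum_{i,j\in C}\Big(\rho\,\frac{D_iD_j}{Z}-\|x_i-x_j\|^2\Big).$$

We call $\mathcal C$ *optimal* if it maximizes $G^\rho$ over all partitions. From now on $0<\rho\le1$ and $s=1-\rho$. Entropy and information are measured in nats.

Translation and scaling preserve optimality, so we assume that $\sum_ix_i=0$ and $\sum_i\|x_i\|^2=n$. Then $D_i=n(1+\|x_i\|^2)$ and $Z=2n^2$. We define weights and *lifted points* by

$$w_i=\frac{D_i}{Z}=\frac{1+\|x_i\|^2}{2n},\qquad u_i=\phi(x_i),\qquad \phi(x)=\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}.$$

The map $\phi$ is the inverse stereographic projection to the unit sphere $S^m\subset\mathbb R^{m+1}$, and

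$$1-\langle\phi(x),\phi(y)\rangle=\frac{2\|x-y\|^2}{(1+\|x\|^2)(1+\|y\|^2)}.\tag{1}$$

Note that $\sum_iw_i=1$ and $\sum_iw_iu_i=0$. For a nonempty set $A\subseteq[n]$, let $w(A)$ be its weight and $c_A$ the weighted mean of its lifted points. Their weighted variance is $V_A=1-\|c_A\|^2$.

By (1), the pair $(i,j)$ contributes $b_{ij}=w_iw_j(\langle u_i,u_j\rangle-s)$ to $G^\rho/Z$. Hence

$$\frac{G^\rho(\mathcal C)}Z=\sum_{C\in\mathcal C}q(C),\qquad q(A)=\sum_{i,j\in A}b_{ij}=w(A)^2(\rho-V_A).\tag{2}$$

**Basic Properties of Optimal Clusterings**: Let $\mathcal C$ be optimal. Put $f_C(u)=w(C)(\langle u,c_C\rangle-s)$ and $f_\emptyset=0$. Moving $i\in C$ to another cluster $C'$, possibly empty, changes (2) by $2w_i(f_{C'}(u_i)-f_C(u_i)+\rho w_i)$. Therefore

$$f_C(u_i)>f_{C'}(u_i).\tag{3}$$

In particular, coincident points share a cluster. Taking $C'=\emptyset$ gives the first of the following inequalities, and it implies the other two:

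$$\langle u_i,c_C\rangle>s,\qquad V_C<\rho,\qquad\|u_i-c_C\|^2<2\rho\qquad(i\in C).\tag{4}$$

Finally, merging two clusters cannot increase the objective, so

$$\langle c_C,c_{C'}\rangle\le s\qquad\text{for distinct }C,C'\in\mathcal C.\tag{5}$$

## 3 A RATE–DISTORTION LAW

In this section we prove two results. Missing proofs are in Appendix A.

1. Theorem 3.1 compares an optimal clustering with the best lossy encodings of the same dataset.
2. Theorem 3.4 determines the typical cluster size and the $k$-means cost for ergodic sources.

**Arbitrary instances**: Let $J$ be a random index with $\Pr(J=i)=w_i$. Define

$$R_{\rm av}(D)=\inf_{\mathbb E\|u_J-Y\|^2\le D}I(J;Y),\qquad R_{\max}(D)=\inf_{\|u_J-Y\|^2\le D\text{ a.s.}}I(J;Y),$$

where $Y\in\mathbb R^{m+1}$ is jointly distributed with $J$. These are the rate–distortion functions of the lifted data for average and for maximal error. The entropy of a clustering is $H(\mathcal C)=-\sum_Cw(C)\ln w(C)$.

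**Theorem 3.1.** *For every dataset, every optimal clustering $\mathcal C$ and every $\gamma\in(0,1)$,*

$$R_{\rm av}(\rho)\ \le\ H(\mathcal C)\ \le\ \bar R+\ln(\bar R+2)+\ln(1/\gamma)+3,\qquad\text{where }\bar R=R_{\max}((1-\gamma)\rho).$$

The overhead has no separate dependence on $m$ or $n$. The value of (2) can be dominated by one heavy cluster, so comparing objective values says little about the clusters of typical points. We use the following local statement instead. Write $\omega_i$ for the weight of the cluster containing $i$.

**Lemma 3.2.** *Let $\mathcal C$ be optimal, let $\gamma\in(0,1)$, and let $B\subset\mathbb R^{m+1}$ be a closed ball of squared radius $(1-\gamma)\rho$. For every $t>0$,*

$$w(\{i:u_i\in B,\ \omega_i\le t\})\le 2t/\gamma.$$

**Ergodic instances**: The two sides of Theorem 3.1 need not be close on an arbitrary dataset. In the standard source model of information theory we obtain an exact answer, stated in terms of the original, unweighted points.

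**Definition 3.3** (Ergodic instance). *Let $(\xi_t)$ be a real stationary ergodic process with mean $0$ and variance $1$, and let $X=(\xi_1,\dots,\xi_m)/\sqrt m$. An ergodic instance of rate $\alpha\in(0,\infty]$ consists of $n$ independent copies $X_1,\dots,X_n$ of $X$, where $m\to\infty$ and $(\ln n)/m\to\alpha$. Its rate–distortion function is*

$$R(D)=\lim_{m\to\infty}\frac1m\inf_{\mathbb E\|X-Y\|^2\le D}I(X;Y).$$

On $(0,\infty)$, the function $R$ is finite, convex, continuous and nonincreasing, and $R(1)=0$ (Berger, 1971). For independent Gaussian coordinates, $R(D)=\frac12\ln(1/D)$ on $(0,1]$.

The *relative cost* of a clustering is its $k$-means cost divided by the $k$-means cost of the one-cluster partition.

**Theorem 3.4.** *Consider an ergodic instance of rate $\alpha$. Fix $\rho\in(0,1)$ and $\varepsilon>0$, and let $r^*=\min\{\alpha,R(\rho)\}$. With probability tending to $1$, every optimal clustering has the following properties.*

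1. *All but $\varepsilon n$ points lie in clusters $C$ with $e^{-(r^*+\varepsilon)m}\le|C|/n\le e^{-(r^*-\varepsilon)m}$.*
2. *If $0<R(\rho)<\alpha$, the relative cost is within $\varepsilon$ of $\rho$.*

The proof combines Lemma 3.2 with two further lemmas. The first says that the lift barely moves an ergodic instance. The second transfers the classical source coding theorems to a sample. All limits in both are in probability.

**Lemma 3.5.** *In an ergodic instance, the total sample variance tends to $1$, and*

$$\sum_i|w_i-1/n|\to0,\qquad\frac1n\sum_i\|u_i-(X_i,0)\|^2\to0.$$

**Lemma 3.6.** *Fix $D,r>0$. Let $\Gamma$ be the largest fraction of an ergodic instance that can be covered by $\lfloor e^{rm}\rfloor$ closed balls of squared radius $D$. If $r>R(D)$, then $\Gamma\to1$. If $r<\min\{\alpha,R(D)\}$, then $\Gamma\to0$.*

**Discussion**: When $0<R(\rho)<\alpha$, an optimal clustering attains the point $(\rho,R(\rho))$ on Shannon's curve without knowing the source. In this range the exponent is strictly decreasing in $\rho$, so noise produces no plateau in the effective number of clusters. This lends some support to the rule by which Anonymous (n.d.) chooses $\rho$, although our theorem concerns global optima and that rule uses DB-SCAN outputs. The lower bound of Theorem 3.1 uses only (4). It therefore also holds at every local optimum of single-point moves, provided a point may start a new cluster.

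## 4 THE LARGEST NUMBER OF CLUSTERS

We now bound the total number of clusters, including those of negligible weight. Missing proofs are in Appendix B.

### 4.1 DATASETS OF A GIVEN SIZE

**Theorem 4.1.** *Let $L=7(m+1)^2\rho^{-m/2}$. In any optimal clustering of $n$ points in $\mathbb R^m$, at most $2ne^{-j/L}$ points lie outside the $j$ heaviest clusters. In particular, there are at most $1+L\ln(2n)$ clusters.*

Fix $\rho<1$ and let $n=e^{(\alpha+o(1))m}$ with $0<\alpha<\infty$. Then the number $k$ of clusters satisfies $\frac1m\ln k\le\min\{\alpha,\frac12\ln(1/\rho)\}+o(1)$ on every dataset. By Theorem 3.4, Gaussian noise attains this bound.

### 4.2 DATASETS OF ARBITRARY SIZE

Let $K(m,\rho)$ be the supremum of the number of clusters, over all datasets in $\mathbb R^m$ and all their optimal clusterings.

**Theorem 4.2.** *There is an absolute constant $a>0$ such that, for all $m\ge1$ and $0<\rho\le1$,*

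$$(a\sqrt\Lambda)^m\le K(m,\rho)\le(68\sqrt\Lambda)^m,\qquad\text{where }\Lambda=1+\frac{m(1-\rho)}\rho.$$

*The lower bound is achieved by datasets whose optimal clustering is unique.*

Inequality (5) alone gives no upper bound, because it allows clusters of variance close to $\rho$ to have arbitrarily close means. The next lemma shows that such clusters would split.

**Lemma 4.3.** *Every cluster $C$ of an optimal clustering satisfies $\rho-V_C\ge\rho/(126m)$.*

For the lower bound we use clusters shaped like cross-polytopes, with variance just small enough to prevent splitting. Their centers must be densely packed, yet no vertex may be attracted to another cluster. This is possible if nearby centers differ in directions far from every coordinate axis. The following lemma arranges that at the cost of a constant factor per dimension.

**Lemma 4.4.** *There is an absolute constant $a_0>0$ such that, for all $m\ge1$ and $T>0$, some set $\mathcal P\subset[0,T]^m$ with $|\mathcal P|\ge(a_0T)^m$ satisfies*

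$$\|z-z'\|^2\ge m\|z-z'\|_\infty\qquad\text{for all }z,z'\in\mathcal P.\tag{6}$$

For fixed $\rho$, Theorem 4.1 shows that any dataset with $m^{\Omega(m)}$ clusters has at least $\exp(m^{\Omega(m)})$ points.

### 4.3 COMPUTATIONAL COMPLEXITY

For fixed $m$ and fixed rational $\rho$, Theorem 4.2 makes the usual enumeration of separating hyperplanes (see Veldt et al., 2017) run in polynomial time. Write $K=K(m,\rho)$. After multiplication by $1+\|x_i\|^2$, inequality (3) is affine in $(x_i,\|x_i\|^2)$. Each optimal cluster is therefore cut out by at most $K-1$ open halfspaces in $\mathbb R^{m+1}$. Halfspaces induce $n^{O(m)}$ subsets of the data, so it suffices to examine $n^{O(mK^2)}$ partitions.

## CONCLUSION AND FUTURE WORK

The resolution of geometric modularity is a distortion level, and the number of clusters it selects measures how well the data can be compressed at that level. We have also determined the largest possible number of clusters up to a constant factor per dimension. It remains to find that constant, and to decide whether the clusterings reached by practical local search obey the same rate–distortion law.

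## A PROOFS OF SECTION 3

*Proof of Lemma 3.2.* Let $A$ be the set in the statement, and assume it is nonempty. Its lifted points lie in $B$, so $V_A\le(1-\gamma)\rho$.

Remove the points of $A$ from their clusters and make $A$ a new cluster. The removal deletes every within-cluster ordered pair that has an index in $A$. Since $b_{ij}\le\rho w_iw_j$, this loses at most $2\rho\sum_{i\in A}w_i\omega_i\le2\rho t\,w(A)$. The new cluster adds $q(A)\ge\gamma\rho\,w(A)^2$. Optimality gives $w(A)\le2t/\gamma$. $\square$

*Proof of Theorem 3.1.* For the lower bound, let $Y$ be the lifted mean of the cluster containing $J$. Then $I(J;Y)\le H(\mathcal C)$, and $\mathbb E\|u_J-Y\|^2=\sum_Cw(C)V_C\le\rho$ by (4).

For the upper bound, put $M=2/\gamma$ and let $\beta\in(0,1)$. For any ball $B$ as in Lemma 3.2,

$$\sum_{i:\,u_i\in B}w_i\omega_i^{-\beta}\le\int_0^\infty\min\{1,Mx^{-1/\beta}\}\,dx=\frac{M^\beta}{1-\beta}.$$

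Let $Y$ satisfy $\|u_J-Y\|^2\le(1-\gamma)\rho$ almost surely, and write $I=I(J;Y)$. The conditional law $\nu_Y$ of $J$ is supported on the indices of one such ball. By Jensen's inequality,

$$\sum_i\nu_Y(i)\ln\frac{w_i\omega_i^{-\beta}}{\nu_Y(i)}\le\beta\ln M+\ln\frac1{1-\beta}.$$

The expectation of the left side is $\beta H(\mathcal C)-I$. Choosing $\beta=(I+1)/(I+2)$ and using $\ln(I+2)\le I+1$ gives

$$H(\mathcal C)\le\ln M+\Big(1+\frac1{I+1}\Big)\big(I+\ln(I+2)\big)\le\ln M+I+\ln(I+2)+2.$$

Take the infimum over $Y$. $\square$

*Proof of Lemma 3.5.* Let $\mu$ and $\sigma^2$ be the sample mean and total sample variance, so that $X_i=\mu+\sigma x_i$. We have $\mathbb E\|\mu\|^2=1/n$, and the $L^1$ ergodic theorem gives $\mathbb E\big|\|X\|^2-1\big|\to0$. Hence $\sigma\to1$ and $\frac1n\sum_i(\|X_i\|-1)^2\to0$. Moreover,

$$\frac1n\sum_i\|x_i-X_i\|^2=(\sigma-1)^2+\|\mu\|^2\to0,$$

so $\frac1n\sum_i(\|x_i\|-1)^2\to0$. By Cauchy–Schwarz, $\sum_i|w_i-1/n|=\frac1{2n}\sum_i\big|\|x_i\|^2-1\big|\to0$.

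By (1), $\phi$ is $2$-Lipschitz, and $\phi(x)=(x,0)$ for unit vectors $x$. Thus $\|\phi(x)-(x,0)\|\le3\big|\|x\|-1\big|$ for all $x$, which gives the last claim. $\square$

*Proof of Lemma 3.6.* We use two classical results on stationary ergodic sources of finite variance under squared error.

- *Source coding theorem* (Berger, 1971): if $r>R(D)$, some block code has rate less than $r$ and expected per-letter error less than $D$.
- *Sample converse* (Kieffer, 1991): for any sequence of prefix codes that reproduce every block of length $m$ with per-letter error at most $D$, the code lengths $\ell_m$ satisfy $\liminf\ell_m/m\ge R(D)$ almost surely. Kieffer's hypotheses, a reference letter and scalar quantizers of finite entropy, follow from finite variance.

Suppose $r>R(D)$, and let $\ell$ be the length of a block code as above. Apply it to consecutive blocks of $(\xi_1,\dots,\xi_m)$ at each of the $\ell$ offsets, and reproduce the leftover coordinates by $0$. By the ergodic theorem, the per-letter error averaged over the offsets converges in probability to a number less than $D$. For large $m$, all offsets together use at most $e^{rm}$ codewords. So at most $e^{rm}$ fixed balls of squared radius $D$ cover $X$ with probability tending to $1$. Markov's inequality gives $\Gamma\to1$.

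Now suppose $r<\min\{\alpha,R(D)\}$. Let $U_m$ be any deterministic sequence of unions of $N=\lfloor e^{rm}\rfloor$ balls of squared radius $D$. Encode $X$ by a flag, followed by the index of a ball if $X\in U_m$ and by a sufficiently fine scalar quantization otherwise. The length is $rm+O(1)$ on $U_m$, so the sample converse gives $\Pr(X\in U_m)\to0$. Since the sequence was arbitrary, this convergence is uniform over such unions.

Balls in $\mathbb R^m$ have VC dimension $m+1$, so these unions induce at most $(n+1)^{(m+1)N}$ subsets of $n$ points. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Ch. 12), the probability that the empirical and true measures of some union differ by more than $\eta$ is at most

$$8(n+1)^{(m+1)N}e^{-n\eta^2/32}.$$

This tends to $0$ for each $\eta>0$, because $r<\alpha$. $\square$

*Proof of Theorem 3.4.* Error terms below tend to zero in probability, uniformly over optimal clusterings. By Lemma 3.5, $w(A)=|A|/n+o(1)$ uniformly in $A$. The same lemma gives a sequence $\eta_m\to0$ such that all but $o(n)$ indices satisfy $\|u_i-(X_i,0)\|\le\eta_m$. Call these indices *good*. Let $\tilde c_C$ consist of the first $m$ coordinates of $c_C$.

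*Large clusters.* Let $r=r^*-\varepsilon$, and call $C$ large if $|C|>ne^{-rm}$. If $r\le0$, there are no large clusters. Otherwise there are at most $e^{rm}$, and we choose $\delta>0$ with $r<R(\rho+2\delta)$.

By (4) and Markov's inequality, the indices with $\|u_i-c_C\|^2\le\rho+\delta$ carry at least a fraction $\delta/(\rho+\delta)$ of the weight of each cluster $C$. For large $m$, the good ones among them satisfy $\|X_i-\tilde c_C\|^2\le\rho+2\delta$. By Lemma 3.6, the large clusters contain only $o(n)$ such indices in total. So the large clusters have total weight $o(1)$, and contain $o(n)$ points.

*Small clusters.* Let $r=r^*+\varepsilon$, and call $C$ small if $|C|<ne^{-rm}$. If $r^*=\alpha$, there are eventually no small clusters. Otherwise $r^*=R(\rho)$, and we choose $\delta\in(0,\rho/2)$ with $R(\rho-2\delta)<r-\varepsilon/2$.

By Lemma 3.6, at most $e^{(r-\varepsilon/2)m}$ balls of squared radius $\rho-2\delta$ cover all but $o(n)$ sample points. The lifts of the good covered points lie in as many balls of squared radius $\rho-\delta$. Apply Lemma 3.2 to each of these, with $t=2e^{-rm}$ and $\gamma=\delta/\rho$. This gives

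$$w(\{i:\omega_i\le t\})\le\frac{4\rho}\delta e^{-\varepsilon m/2}+o(1)=o(1).$$

A small cluster of weight greater than $t$ satisfies $|C|/n<w(C)-|C|/n$. By Lemma 3.5, these clusters also contain $o(n)$ points in total. This proves the first claim, with $o(n)$ exceptional points.

*Cost.* Assume $0<R(\rho)<\alpha$. Since $\|u_i-c_C\|\le2$, Lemma 3.5 and (4) give

$$\frac1n\sum_C\sum_{i\in C}\|X_i-\tilde c_C\|^2\le\sum_Cw(C)V_C+o(1)\le\rho+o(1).$$

The sample variance tends to $1$, so the relative cost is at most $\rho+o(1)$.

Conversely, fix $D\in(0,\rho)$. Convexity and $R(\rho)>0=R(1)$ imply $R(D)>R(\rho)$. Choose $r$ with $R(\rho)<r<\min\{\alpha,R(D)\}$. By the bound on small clusters, all but $o(n)$ points lie in at most $e^{rm}$ clusters. By Lemma 3.6, only $o(n)$ points are within squared distance $D$ of the Euclidean mean of any of these clusters. So the relative cost is at least $D-o(1)$. $\square$

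## B PROOFS OF SECTION 4

*Proof of Theorem 4.1.* Let $\gamma=1/(m+1)$, and define $\theta\in(0,\pi/2)$ by $\sin^2\theta=(1-\gamma)\rho$. The cap of angular radius $\theta$ about $z\in S^m$ lies in the ball of radius $\sin\theta$ about $z\cos\theta$. It projects onto an $m$-dimensional ball of radius $\sin\theta$. The area of $S^m$ is at most $2(m+1)$ times the volume of the unit ball in $\mathbb R^m$. The normalized measure $p$ of the cap therefore satisfies

$$p\ge\frac{\sin^m\theta}{2(m+1)}\ge\frac{\rho^{m/2}}{2\sqrt e\,(m+1)}.$$

Averaging Lemma 3.2 over a uniformly random $z$ gives $w(\{i:\omega_i\le t\})\le2t/(\gamma p)\le Lt$.

Let $W_1\ge\dots\ge W_k$ be the cluster weights, and let $T_j=\sum_{l>j}W_l$. Taking $t=W_j$ gives $T_{j-1}\le LW_j$. Hence $T_j\le(1-1/L)T_{j-1}$, and so $T_j\le e^{-j/L}$. Every point has weight at least $1/(2n)$, which proves the first claim. The second follows by taking $j=k-1$. $\square$

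*Proof of Lemma 4.3.* Write $c=c_C$, $V=V_C$ and $\delta=\rho-V=\|c\|^2-s$. By (4), $\delta>0$, and we may assume $V\ge\rho/2$. Let $u$ be a lifted point of $C$, drawn in proportion to its weight.

For a unit vector $z$, let $S$ be the event $\langle u-c,z\rangle>0$. Put $p=\Pr(S)$ and $v=\mathbb E[(u-c)\mathbf 1_S]$. Splitting $C$ according to $S$ cannot increase the objective, so

$$0\le\langle pc+v,(1-p)c-v\rangle-sp(1-p)=p(1-p)\delta+(1-2p)\langle c,v\rangle-\|v\|^2.$$

The variable $\langle c,u-c\rangle$ has mean zero and, by (4), is at least $-\delta$. Thus $|\langle c,v\rangle|\le\delta$, and so $\|v\|^2\le5\delta/4$.

On the other hand, $\|v\|\ge\langle v,z\rangle=\frac12\mathbb E|\langle u-c,z\rangle|$. For uniform $z\in S^m$ and any $y$, comparison with a Gaussian vector gives $\mathbb E_z|\langle y,z\rangle|\ge\|y\|\sqrt{2/(\pi(m+1))}$. Also $\mathbb E\|u-c\|\ge V/\sqrt{2\rho}$ by (4). So for some $z$,

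$$\frac{5\delta}4\ge\|v\|^2\ge\frac{V^2}{4\pi(m+1)\rho}\ge\frac\rho{32\pi m}.$$

The claim follows since $40\pi<126$. $\square$

*Proof of Lemma 4.4.* Condition (6) forces $\|z-z'\|_\infty\ge1$ for distinct points. So the largest size $F(T)$ of an admissible set is finite. Let $g(T)=F(T)^{1/m}/T$. For $T<32$, a single point shows that $g(T)\ge1/32$.

For $T\ge32$, let $h=\lfloor T^{1/5}\rfloor\ge2$ and $t=(T/h)(1-1/h)$. A Hamming ball of radius $m/h$ in $\{0,\dots,h-1\}^m$ has size at most

$$h^{m/h}\sum_{i\le m/h}\binom mi\le(eh^2)^{m/h}.$$

The greedy construction of Gilbert (1952) thus gives at least $h^m(eh^2)^{-m/h}$ words at pairwise Hamming distance greater than $m/h$. For each word $y$, take a largest admissible subset of $[0,t]^m$ and translate it by $(T/h)y$. All these copies lie in $[0,T]^m$.

Points in different copies differ by at least $T/h-t=T/h^2$ in more than $m/h$ coordinates. Their squared distance is at least $mT^2/h^5\ge mT$, so the union satisfies (6). Hence

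$$g(T)\ge(1-1/h)(eh^2)^{-1/h}g(t)\ge\exp\Big(-\frac{3+2\ln h}h\Big)g(t).$$

Iterate until the side length drops below $32$. Each step at least halves the side length. Numbering the steps $j=0,1,\dots$ backwards from the last, step $j$ therefore has $T\ge32\cdot2^j$ and $h\ge2^{j/5}$. Since $(3+2\ln h)/h$ decreases for $h\ge1$, we may take

$$a_0=\frac1{32}\exp\Big(-\sum_{j\ge0}(3+j)2^{-j/5}\Big)>0.\qquad\square$$

*Proof of Theorem 4.2.* We begin with the upper bound. By Lemma 4.3, $\|c_C\|^2\ge s+\delta_0$ for every cluster, where $\delta_0=\rho/(126m)$. By (5), the unit vectors $c_C/\|c_C\|$ have pairwise squared distances at least $2\delta_0/(s+\delta_0)\ge1/(63\Lambda)$. The balls of radius $\eta=1/(16\sqrt\Lambda)$ about them are disjoint and lie in the shell between radii $1-\eta$ and $1+\eta$. Their number is at most

$$\frac{(1+\eta)^{m+1}-(1-\eta)^{m+1}}{\eta^{m+1}}\le2(m+1)(1+1/\eta)^m\le(68\sqrt\Lambda)^m.$$

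For the lower bound, take $a=a_0/9$. If $\Lambda<65$, then $a\sqrt\Lambda<1$ and a dataset of two points suffices. So assume $\Lambda\ge65$. We construct a weighted set on $S^m$ for the objective $\sum_Cq(C)$, and then realize it by a dataset.

*Step 1: the centers.* Let $\tau=\sqrt{\rho/s}$ and $T=\sqrt m/(8\tau)=\sqrt{\Lambda-1}/8$. Then $T\ge1$ and $T\ge\sqrt\Lambda/9$. Translate the set of Lemma 4.4 so that it contains $0$, and scale it by $4\tau/m$. The resulting set $\mathcal Y$ has at least $(a\sqrt\Lambda)^m$ elements, each with $\|y\|_\infty\le1/(2\sqrt m)$. For distinct $y,y'\in\mathcal Y$, we have

$$\|y\|\le\frac12,\qquad\tau\|y\|_\infty\le\frac1{16},\qquad\|y-y'\|^2\ge4\tau\|y-y'\|_\infty\ge\frac{16\tau^2}m.\tag{7}$$

*Step 2: groups that do not split.* Choose $\delta\in(\rho/(m+1),\rho/m)$, and put $\kappa=\sqrt{s+\delta}$ and $\lambda=\sqrt{\rho-\delta}$. Then

$$\kappa^2+\lambda^2=1,\qquad\lambda^2/m<\delta,\qquad\lambda/\kappa\le\tau,\qquad\delta/\kappa^2\le\tau^2/m.$$

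The vectors $e_j(y)=\frac12(1+\|y\|^2)\,\partial_j\phi(y)$, for $j\in[m]$, form an orthonormal basis of $\phi(y)^\perp$. Define the group

$$E_y=\{c_y\pm\lambda e_j(y):j\in[m]\}\subset S^m,\qquad c_y=\kappa\phi(y).$$

Its $2m$ points will have equal weights, so its mean is $c_y$.

Suppose the group has total weight $1$. Then $q(E_y)=\delta$. A subset $A$ of weight $p\in(0,1)$ contains exactly one of the two points $c_y\pm\lambda e_j(y)$ for at most $2m\min\{p,1-p\}\le4mp(1-p)$ values of $j$. Hence

$$q(A)\le\delta p^2+\frac{\lambda^2}mp(1-p)<\delta p.$$

Summing over parts shows that the unique optimal partition of $E_y$ has one part.

*Step 3: groups repel each other's points.* Let $y\ne y'$ and $\Delta=1-\langle\phi(y),\phi(y')\rangle$. By (1) and (7), $\Delta\ge\|y-y'\|^2$. Differentiating (1) gives

$$\langle e_j(y),\phi(y')\rangle=y_j\Delta-\frac{2(y_j-y'_j)}{1+\|y'\|^2}.$$

Using (7), every $u\in E_y$ therefore satisfies

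$$\frac{\langle u,c_{y'}\rangle-s}{\kappa^2}\le\frac{\tau^2}m-\Delta+\tau\|y\|_\infty\Delta+2\tau\|y-y'\|_\infty\le\Big(\frac1{16}-1+\frac1{16}+\frac12\Big)\Delta<0.\tag{8}$$

Since $\langle u,c_y\rangle=\kappa^2>s$, the groups are disjoint. Also, the last coordinate of $u$ is

$$\frac{\kappa(\|y\|^2-1)\pm2\lambda y_j}{1+\|y\|^2},$$

which is negative by (7). Thus all groups lie in the open southern hemisphere.

*Step 4: the weights.* Start with $E_0$, of total weight $1$, and add the other groups one at a time. We maintain that the partition into groups is the unique optimum.

Give the next group total weight $\theta$. The new points change the value of any partition by $O(\theta)$. So for small $\theta$, every optimum restricts to the previous unique optimum on the old points. By (8), placing any new point in an old cluster costs $\Omega(\theta)$, while all pairs of new points together contribute $O(\theta^2)$. The implied constants may depend on the earlier choices. For small enough $\theta$, the new points therefore join no old cluster, and by Step 2 they form a single cluster.

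Let $v$ be the weighted sum of all the points. We can choose the weights after the first so small that $v$ is as close as we wish to $c_0=(0,\dots,0,-\kappa)$. Then $-v/\|v\|$ has negative inner product with every point of every group. Add this point with weight $\|v\|$. It is a singleton in every optimum. We now have distinct points $u_\ell\in S^m$ and positive weights $w_\ell$ with $\sum_\ell w_\ell u_\ell=0$, whose unique optimal partition has $|\mathcal Y|+1$ parts.

*Step 5: the dataset.* Rotate the sphere so that no $u_\ell$ is the north pole, and let $x_\ell=\phi^{-1}(u_\ell)$. Form a dataset with $\lfloor Nw_\ell/(1+\|x_\ell\|^2)\rfloor$ copies of each $x_\ell$. Since

$$\sum_\ell\frac{w_\ell}{1+\|x_\ell\|^2}\,(2x_\ell,\ \|x_\ell\|^2-1)=0,$$

its mean tends to $0$ and its total variance tends to $1$ as $N\to\infty$. The lifts of the normalized points therefore converge to the $u_\ell$. The total weight of the copies of $x_\ell$ converges to $w_\ell/\sum_{\ell'}w_{\ell'}$.

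By (3), an optimal clustering keeps copies together. This leaves a fixed finite set of partitions, whose values depend continuously on the positions and weights. For large $N$, the partition from Step 4 is thus the unique optimal clustering. It has more than $(a\sqrt\Lambda)^m$ clusters. $\square$
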